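\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,latexsym}

\def\ket#1{|#1\rangle}
\def\bra#1{\langle#1|}
\def\tr{{\rm Tr}}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Sym{{\rm Sym}}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cN{\mathcal N}
\def\cU{\mathcal U}
\def\pf{\noindent{\bf Proof.} \ }
\def\qed{\hfill$\Box$\par\medskip}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\LARGE\bf
Uniformly optimum unbiased estimators\\[2mm]
in quantum Gaussian shift models}

\bigskip
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
We determine all real-valued functions of the amplitude of a
quantum Gaussian state that have a uniformly minimum variance
unbiased estimator. The state may be any faithful Gaussian state
of finitely many modes, the amplitude may range over any real
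linear subspace, and all measurements are allowed. Among the
functions that can be estimated with finite variance, these are
the sums of three terms: an arbitrary function on an explicit
subspace, a linear function, and a quadratic form that solves an
explicit linear equation. For one mode with a real amplitude
$\theta$, Tsuda found a uniformly optimum estimator for $\theta^2$
and excluded polynomial observables for $\theta^3$. We show that
in this model no measurement is optimum at even two values of
$\theta$, unless the estimated function is a polynomial of degree
at most two. If one real parameter displaces modes with different
thermal photon numbers, only affine functions have uniformly
optimum estimators. The proofs sum the Type S Bhattacharyya bound
to all orders and solve the functional equation that expresses
its uniform attainment.
\end{abstract}

\section{Introduction}

The best unbiased measurement of a quantum system usually depends
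on the unknown state \cite{helstrom,holevo}. A measurement that
minimizes the variance at all states of a model simultaneously is
called uniformly optimum. The standard examples are the homodyne
and heterodyne estimators of the amplitude of a Gaussian state
\cite{yuen-lax}. This article asks which nonlinear functions of
the amplitude have such an estimator.

For a classical Gaussian distribution whose mean ranges over a
linear subspace, there is a complete sufficient statistic. Hence
every function with an unbiased estimator of finite variance has a
uniformly optimum one \cite{lehmann}. The Bhattacharyya bounds
\cite{bhattacharyya} converge to its variance; see
\cite{blight-rao}. Without completeness the class of such
functions can be much smaller. Kagan and Palamodov
\cite{kagan-palamodov} studied it for exponential families with
polynomial constraints.

Tsuda \cite{tsuda} introduced quantum Bhattacharyya inequalities of
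Types S, R and L and applied them to a displaced thermal state of
one mode. For a complex amplitude he obtained uniformly optimum
estimators of real-valued, holomorphic and antiholomorphic
polynomials. For a real amplitude $\theta$ he obtained one for
$\theta^2$, and he showed that no polynomial in the creation and
annihilation operators is uniformly optimum for $\theta^3$. His
theorems do not treat general measurements for $\theta^3$, higher
powers of a real amplitude, non-polynomial functions, or several
modes.

Later work has mostly concerned bounds at a given parameter value.
Parthasarathy \cite{parthasarathy} gave an abstract
Cram\'er--Rao--Bhattacharyya inequality for finite-level systems.
Gessner and Smerzi \cite{gessner-smerzi} placed the Type S bound in
a hierarchy whose limit, a quantum form of Barankin's bound
\cite{barankin}, is the variance of the locally best unbiased
estimator; see also \cite{navarro}. For Gaussian states, Reichert
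et al.\ \cite{reichert} computed a Barankin bound based on right
division, and the symmetric version is the subject of
\cite{symmetric}. Efficient estimators of the coordinates of a
model were studied geometrically by Nagaoka and Fujiwara
\cite{nagaoka-fujiwara}. To our knowledge, the results of
\cite{tsuda} have remained the strongest on uniformly optimum
estimation of nonlinear functions of a Gaussian amplitude.

Our main result, Theorem \ref{th:main}, is a necessary and
sufficient condition for a real-valued function to have a uniformly
optimum estimator, in every faithful Gaussian shift model. Neither
the function nor the measurement is assumed to be polynomial.
Theorem \ref{th:one} sharpens it in Tsuda's real model: optimality
at two points already forces the function to have degree at most
two. Theorems \ref{th:one} and \ref{th:equal} list the functions
explicitly for all one-parameter models and for all models with a
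common thermal photon number. In optical terms, a signal of known
shape and unknown real strength has a uniformly best energy
measurement exactly when all the modes that it occupies are
equally noisy.

The starting point is Theorem \ref{th:local}, which identifies the
minimum variance at one point with the full Type S series. It is a
Gaussian instance of the principle in
\cite{barankin,blight-rao,gessner-smerzi}, and its formula may
overlap with \cite{symmetric}. We prove it because we need it for
unbounded estimators; our claim of novelty concerns Theorems
\ref{th:main}--\ref{th:equal}. Complex-valued functions and
non-faithful states are not considered.

Section 2 fixes the model and recalls Tsuda's result. Section 3
states the general theorems, and Section 4 applies them to
particular models. Their proofs occupy Appendices A and B,
respectively.

\section{Setup}

Consider $n$ modes with annihilation operators $a_1,\dots,a_n$ and
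known thermal photon numbers $N_1,\dots,N_n>0$. We describe the
amplitude $\zeta\in\C^n$ by a vector $x\in\R^{2n}$, and we define
quadratures $R=(R_1,\dots,R_{2n})$, through
\[
	x_{2j-1}+ix_{2j}=\frac{2\zeta_j}{\sqrt{2N_j+1}},
	\qquad
	R_{2j-1}+iR_{2j}=\frac{2a_j}{\sqrt{2N_j+1}}.
\]
With $\ket\alpha$ the coherent vector, the state is
\begin{equation}\label{eq:P}
	\rho_x:=\int_{\C^n}\gamma_x(\alpha)\ket\alpha\bra\alpha\,d\alpha,
	\qquad
	\gamma_x(\alpha):=\prod_{j=1}^n
	\frac{e^{-|\alpha_j-\zeta_j|^2/N_j}}{\pi N_j}.
\end{equation}
In these coordinates
\begin{equation}\label{eq:char}
	\tr[\rho_xe^{i\xi\cdot R}]=e^{i\xi\cdot x-|\xi|^2/2},
	\qquad
	[R_j,R_k]=2iA_{jk},
\end{equation}
where
\[
	A:=\bigoplus_{j=1}^n\frac1{2N_j+1}
	\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
The matrix $A$ is antisymmetric and invertible, and
$\lambda:=\|A\|<1$.

The model is $\{\rho_\theta\mid\theta\in\Theta\}$, where $\Theta$
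is a nonzero linear subspace of $\R^{2n}$. By Williamson's normal
form \cite{williamson}, every family of faithful Gaussian states
with a known covariance and a mean ranging over an affine subspace
is unitarily equivalent to such a model. The real and complex
models of \cite{tsuda} are the cases $\Theta=\R\times\{0\}$ and
$\Theta=\R^2$ with $n=1$.

An estimator is a positive operator valued measure (POVM) $M$ on
$\R$. This includes measurements that use an ancilla. Write
$E_x[M]$ and $V_x[M]$ for the mean and the variance of the
distribution $\tr[\rho_xM(d\omega)]$. The estimator is
\emph{unbiased} for $g:\Theta\to\R$ if $E_\theta[M]$ converges
absolutely and equals $g(\theta)$ for all $\theta\in\Theta$. An
unbiased estimator is \emph{locally optimum} at $\theta$ if
$V_\theta[M]$ is finite and minimal among all unbiased estimators.
It is \emph{uniformly optimum} if this holds at every
$\theta\in\Theta$.

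We call $g$ \emph{estimable} if, for each $\theta\in\Theta$, it has
an unbiased estimator with finite variance at $\theta$. Only
estimable functions can have uniformly optimum estimators. For
real-valued functions, the known result is the following.

\def\theproposition{}
\begin{proposition}[{\cite[Theorems 3 and 4]{tsuda}}]
Let $n=1$. In the real model, $\theta^2$ has a uniformly optimum
estimator, and no observable that is a polynomial in $a_1$ and
$a_1^\dag$ is uniformly optimum for $\theta^3$. In the complex
model, every real-valued polynomial has a uniformly optimum
estimator, which attains the Type R and Type L bounds.
\end{proposition}

\noindent
{\bf Notation.} \
The dot product is extended \emph{bilinearly} to complex vectors
and tensors. A bar denotes entrywise conjugation, and a subscript
$\C$ denotes complexification. A function on a real vector space is
called entire if it extends to an entire function on the
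complexification, and real entire if it is also real-valued. The
symmetric tensor of $k$-th derivatives of $f$ is $D^kf$. For a
function on $\Theta$ it lies in $\Sym^k\Theta$. Put
\[
	\Theta_*:=\{\theta\in\Theta\mid A\theta\in\Theta\}
	=(\Theta^\perp+A\Theta^\perp)^\perp ,
\]
and let $P$ and $P_*$ be the orthogonal projections onto $\Theta$
and $\Theta_*$.

\section{Attainment of the quantum Bhattacharyya bounds}

\subsection{Attainment at one point}

Define
\[
	B:=I+iA,\qquad
	G_k:=\tfrac12\big(B^{\otimes k}+\bar B^{\otimes k}\big),
	\qquad G_0:=1.
\]
The matrices $B$ and $\bar B=B^T$ are commuting positive definite
Hermitian matrices. The operator $G_k$ is real and symmetric,
preserves symmetric tensors, and satisfies
\begin{equation}\label{eq:G}
	(1-\lambda)^k\le G_k\le(1+\lambda)^k.
\end{equation}
On $\Sym^k\Theta_\C$ consider the positive definite operators
\[
	J^S_{(k)}:=k!\,P^{\otimes k}G_k^{-1},\qquad
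	J^R_{(k)}:=k!\,P^{\otimes k}(B^{-1})^{\otimes k},\qquad
	J^L_{(k)}:=\overline{J^R_{(k)}}.
\]
As shown after Lemma \ref{lem:prod}, the Bhattacharyya information
matrices of the three types are block diagonal, and these are their
blocks of order $k$. The bounds of infinite order are therefore
\[
	\beta^X(\theta):=\sum_{k=1}^\infty
	D^kg(\theta)\cdot(J^X_{(k)})^{-1}D^kg(\theta),
	\qquad X=S,R,L.
\]

\begin{theorem}\label{th:local}
Fix $\theta\in\Theta$. A function $g:\Theta\to\R$ has an unbiased
estimator with finite variance at $\theta$ if and only if $g$ is
entire and $\beta^S(\theta)<\infty$. In that case a locally optimum
estimator at $\theta$ exists, and its variance is
$\beta^S(\theta)$. Moreover
$\beta^R(\theta)=\beta^L(\theta)\le\beta^S(\theta)$, with equality
if and only if $g=g\circ P_*$.
\end{theorem}

The proof is in Appendix \ref{sec:a1}. By (\ref{eq:G}), all real
polynomials and all real entire functions of exponential type are
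estimable.

\subsection{Uniform attainment}

Let $\cF$ be the space of real symmetric $2n\times2n$ matrices $F$
such that
\begin{equation}\label{eq:F}
	F\Theta\subset\Theta,\qquad (F+AFA)\,\Theta^\perp=\{0\}.
\end{equation}

\begin{theorem}\label{th:main}
For an estimable function $g:\Theta\to\R$, the following are
equivalent.
\begin{enumerate}
\item[\rm(i)]
$g$ has a uniformly optimum estimator.
\item[\rm(ii)]
Some unbiased estimator of $g$ is locally optimum at every point of
a set whose differences generate a dense subgroup of $\Theta$.
\item[\rm(iii)]
There are a function $\phi:\Theta_*\to\R$, a vector $e\in\Theta$
and a matrix $F\in\cF$ such that
\begin{equation}\label{eq:main}
	g(\theta)=\phi(P_*\theta)+e\cdot\theta+\theta\cdot F\theta
	\qquad(\theta\in\Theta).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{sec:a2}.

\bigskip
Any nonempty open set can be used in (ii). By Kronecker's theorem,
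so can a generic set of $\dim\Theta+2$ points.

The optimum estimator is explicit. Let $f$ be the right side of
(\ref{eq:main}), read as a function on all of $\R^{2n}$. One
measures the symmetric operator whose mean in $\rho_x$ is $f(x)$
for every $x$, using a self-adjoint extension in a larger space if
necessary. For polynomial $f$ this is the operator $\hat f$ of
(\ref{eq:wick}).

By Theorem \ref{th:local}, the first term of (\ref{eq:main})
accounts for all real functions whose Type R and L bounds are
attained. Thus the Type S bound is uniformly attained for only a
finite-dimensional space of further functions, all of degree at
most two. It also follows that every estimable function has a
uniformly optimum estimator if and only if $A\Theta=\Theta$, which
is Holevo's condition of invariance under the commutation operator
\cite{holevo}. Indeed, this condition says that $\Theta_*=\Theta$.
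If it fails, then $(v\cdot\theta)^3$ is not of the form
(\ref{eq:main}) for a nonzero $v\in\Theta$ orthogonal to
$\Theta_*$.

\section{Application to particular Gaussian models}

We begin with one real parameter. In the next theorem $\theta$ is a
scalar and the amplitude is $\zeta=\theta c$, with a known nonzero
vector $c\in\C^n$.

\begin{theorem}\label{th:one}
{\rm(a)} Let $n=1$, $N_1=N$ and $\zeta=\theta\in\R$. If an unbiased
estimator of a function $g:\R\to\R$ is locally optimum at two
distinct points, then $g$ is a polynomial of degree at most two.
For every estimable $g$, the minimum variance at $\theta$ is
$\sum_{k\ge1}g^{(k)}(\theta)^2/j_k$, where
\begin{equation}\label{eq:jk}
	j_k=2\,k!\sum_{l=0}^k\binom kl
	\frac1{N^l(N+1)^{k-l}+N^{k-l}(N+1)^l}.
\end{equation}

{\rm(b)} Let $n$ and $c$ be arbitrary. If $N_j$ has the same value
for all $j$ with $c_j\ne0$, then the functions with a uniformly
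optimum estimator are the polynomials of degree at most two.
Otherwise they are the polynomials of degree at most one.
\end{theorem}

The proof is in Appendix \ref{sec:b1}.

\bigskip
Two points cannot be replaced by one in (a), because of Theorem
\ref{th:local}. The first values of (\ref{eq:jk}) are
\begin{gather*}
	j_1=\frac4{2N+1},\qquad
	j_2=\frac8{N^2+(N+1)^2}+\frac4{N(N+1)},\\
	j_3=\frac{24}{N^3+(N+1)^3}+\frac{72}{N(N+1)(2N+1)},
\end{gather*}
in agreement with \cite{tsuda}. Part (b) with $c=(1,\dots,1)$ and
equal $N_j$ covers collective measurements on any finite number of
copies of the real model.

Next we allow any number of parameters and assume a common photon
number. We identify $\R^{2n}$ with $\C^n$, so that $i\Theta$ is
defined. Orthogonality still refers to the real inner product.

\begin{theorem}\label{th:equal}
Let $N_1=\dots=N_n$. Let $\theta_c$ and $\theta_r$ be the
orthogonal projections of $\theta$ onto
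\[
	\Theta_c:=\Theta\cap i\Theta
	\qquad\mbox{and}\qquad
	\Theta_r:=\Theta\cap i\Theta^\perp .
\]
An estimable function $g$ has a uniformly optimum estimator if and
only if
\[
	g(\theta)=\phi(\theta_c)+q(\theta_r)+e\cdot\theta
\]
for a function $\phi$ on $\Theta_c$, a quadratic form $q$ on
$\Theta_r$ and a vector $e\in\Theta$.
\end{theorem}

The proof is in Appendix \ref{sec:b2}.

\bigskip
For $\Theta=\C^n$ every estimable function qualifies, which extends
the real-valued case of \cite[Theorem 4]{tsuda} beyond polynomials.
For $n$ real amplitudes, exactly the polynomials of degree at most
two qualify.

As a further example, take two equally noisy modes with amplitudes
$(\zeta,s\bar\zeta)$, where $\zeta\in\C$ is unknown and $s\ge0$ is
known. The functions with a uniformly optimum estimator are all
estimable functions if $s=0$, the polynomials of degree at most two
if $s=1$, and the affine functions for every other $s$.

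\bigskip\bigskip
\noindent
{\LARGE\bf Appendices}

\appendix
\section{Proofs of Theorems \ref{th:local} and \ref{th:main}}

We represent an estimator by its mean on the whole phase space
$\R^{2n}$, including the points outside the model. The first three
lemmas show that nothing is lost in doing so.

Let $W(\xi):=e^{i\xi\cdot R+|\xi|^2/2}$. For a polynomial $p$ on
$\R^{2n}$ put
\begin{equation}\label{eq:wick}
	\hat p:=p(-i\partial_\xi)W(\xi)\big|_{\xi=0}.
\end{equation}
This is the usual Wick ordering with respect to $\rho_0$; compare
\cite{cahill-glauber}. The operator $\hat p$ is a polynomial in
$R$, it is symmetric when $p$ is real, and
$\tr[\rho_x\hat p]=p(x)$ by (\ref{eq:char}). The first lemma is a
form of Wick's theorem. It extends the one-mode computation in
\cite[Appendix B]{tsuda}, and its second-order term is familiar
from Gaussian Fisher information \cite{monras}.

\begin{lemma}\label{lem:prod}
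Let $p$ be a polynomial. Let $T$ be a bounded operator or an
operator of the form $\hat q$, and put $f(x):=\tr[\rho_xT]$. Then
\begin{equation}\label{eq:prod}
	\tr[\rho_x\hat p\,T]
	=\sum_{k\ge0}\frac1{k!}D^kp(x)\cdot B^{\otimes k}D^kf(x).
\end{equation}
\end{lemma}

\pf
By (\ref{eq:char}) and the Weyl relation
$e^{i\xi\cdot R}e^{i\eta\cdot R}
=e^{-i\xi\cdot A\eta}e^{i(\xi+\eta)\cdot R}$,
\[
	\tr[\rho_xW(\xi)W(\eta)]=e^{i(\xi+\eta)\cdot x-\xi\cdot B\eta}.
\]
All moments of $\rho_x$ are finite, so we may differentiate in
$\xi$ to get
\[
	\tr[\rho_x\hat p\,W(\eta)]=p(x+iB\eta)\,e^{i\eta\cdot x}.
\]
By Taylor's formula this is (\ref{eq:prod}) for $T=W(\eta)$.
Differentiation in $\eta$ gives the case $T=\hat q$.

The operator $\rho_x\hat p$ extends to a trace class operator, and
$x\mapsto\rho_x$ is smooth in trace norm by (\ref{eq:P}). So for
bounded $T$ each side of (\ref{eq:prod}) has the form $\tr[XT]$
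with $X$ of trace class. Such an $X$ is determined by the numbers
$\tr[XW(\eta)]$, and the bounded case follows.
\qed

For real entire functions on $\R^{2n}$ write
\[
	\langle p,f\rangle_x:=
	\sum_{k\ge0}\frac1{k!}D^kp(x)\cdot G_kD^kf(x),
	\qquad
	\|f\|_x^2:=\langle f,f\rangle_x\in[0,\infty].
\]
For a real polynomial $p$ and a bounded self-adjoint $T$ with mean
function $f$, Lemma \ref{lem:prod} gives
\begin{equation}\label{eq:iso}
	{\rm Re}\,\tr[\rho_x\hat p\,T]=\langle p,f\rangle_x,
	\qquad
	\tr[\rho_x\hat p^{\,2}]=\|p\|_x^2.
\end{equation}

We can now identify the information matrices. For
$v\in\Sym^k\Theta$ let $L_v=\hat p$ with
$p(x)=(G_k^{-1}v)\cdot(x-\theta)^{\otimes k}$. By (\ref{eq:iso}),
\[
	v\cdot D^k\rho_\theta=(\rho_\theta L_v+L_v\rho_\theta)/2,
\]
so $L_v$ is a Type S operator. By (\ref{eq:prod}), operators of
different orders are orthogonal, and
${\rm Re}\,\tr[\rho_\theta L_vL_w]=v\cdot J^S_{(k)}w$ for
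$v,w\in\Sym^k\Theta$. If $G_k$ is replaced by $\bar B^{\otimes k}$,
we get the Type R operators, with
$v\cdot D^k\rho_\theta=\rho_\theta L_v$ and
$\tr[\rho_\theta L_vL_w^\dag]=v\cdot J^R_{(k)}w$. Their adjoints
are the Type L operators.

Write $S_x[M]:=\int\omega^2\,\tr[\rho_xM(d\omega)]$ for the second
moment of a POVM.

\begin{lemma}\label{lem:lower}
Suppose that $S_x[M]<\infty$ for some $x$. Then $f(y):=E_y[M]$
converges absolutely for all $y\in\R^{2n}$, the function $f$ is
real entire, and $\|f\|_x^2\le S_x[M]$.
\end{lemma}

\pf
The density $\gamma_y(\alpha)$ is entire in $y$, and the Gaussian
integral $\kappa(y):=\int|\gamma_y|^2\gamma_x^{-1}d\alpha$ is
locally bounded on $\C^{2n}$. For $m\ge0$, the Schwarz inequality
gives
\[
	\Big(\int\!\!\int_{|\omega|>m}|\omega|\,|\gamma_y(\alpha)|
	\bra\alpha M(d\omega)\ket\alpha\,d\alpha\Big)^2
	\le\kappa(y)\int_{|\omega|>m}\omega^2\,\tr[\rho_xM(d\omega)].
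\]
The case $m=0$ proves absolute convergence. Put
$T_m:=\int_{|\omega|\le m}\omega M(d\omega)$. The same estimate
shows that the entire functions $f_m(y):=\tr[\rho_yT_m]$ converge
locally uniformly on $\C^{2n}$. Their limit extends $f$, so $f$ is
entire.

The operator Schwarz inequality
$T_m^2\le\int_{|\omega|\le m}\omega^2M(d\omega)$ and
(\ref{eq:iso}) give
$\langle p,f_m\rangle_x\le\|p\|_xS_x[M]^{1/2}$ for every real
polynomial $p$. Let $m\to\infty$, and take for $p$ a Taylor
polynomial of $f$ at $x$. Then
$\langle p,f\rangle_x=\|p\|_x^2$, so $\|p\|_x^2\le S_x[M]$.
Finally let the degree of $p$ tend to infinity.
\qed

In the converse it is essential that one POVM serves all points.

\begin{lemma}\label{lem:real}
Let $f$ be real entire, and suppose that the set
$X:=\{x\mid\|f\|_x<\infty\}$ is not empty. There is a POVM $M$
with $E_y[M]=f(y)$ for all $y\in\R^{2n}$ and $S_x[M]=\|f\|_x^2$
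for all $x\in X$.
\end{lemma}

\pf
The vectors $\varepsilon(\alpha):=e^{|\alpha|^2/2}\ket\alpha$
depend holomorphically on $\alpha$, are linearly independent, and
span a dense subspace. Fix $x\in X$, and let $p_m$ be the Taylor
polynomials of $f$ at $x$. Then $\|p_m-f\|_x\to0$. For a real
polynomial $p$, (\ref{eq:P}) and (\ref{eq:iso}) give
\[
	\int\|\hat p\,\varepsilon(\alpha)\|^2
	e^{-|\alpha|^2}\gamma_x(\alpha)\,d\alpha=\|p\|_x^2.
\]
Hence the vector-valued holomorphic functions
$\hat p_m\varepsilon(\alpha)$ converge in
$L^2(e^{-|\alpha|^2}\gamma_xd\alpha)$. By the mean value property
they also converge locally uniformly. The limit $\Phi_x$ is
holomorphic and satisfies
\begin{gather}
	\langle\varepsilon(\alpha'),\Phi_x(\alpha)\rangle
	=\langle\Phi_x(\alpha'),\varepsilon(\alpha)\rangle,
	\label{eq:sym}\\
	\int\|\Phi_x(\alpha)\|^2e^{-|\alpha|^2}\gamma_x(\alpha)\,d\alpha
	=\|f\|_x^2.
	\label{eq:second}
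\end{gather}
The function
$q_x(\alpha):=e^{-|\alpha|^2}
\langle\varepsilon(\alpha),\Phi_x(\alpha)\rangle$
is the limit of $\bra\alpha\hat p_m\ket\alpha$ in
$L^2(\gamma_xd\alpha)$. Since $\gamma_y/\gamma_x$ belongs to this
space,
\begin{equation}\label{eq:first}
	\int q_x\gamma_y\,d\alpha=\lim_mp_m(y)=f(y)
	\qquad(y\in\R^{2n}).
\end{equation}

By uniqueness of the two-sided Laplace transform, (\ref{eq:first})
shows that the continuous function $q_x$ is the same for all
$x\in X$. The kernel
$\langle\varepsilon(\alpha'),\Phi_x(\alpha)\rangle$ is holomorphic
in $(\overline{\alpha'},\alpha)$, so it is determined by its values
at $\alpha'=\alpha$. Thus $\Phi:=\Phi_x$ does not depend on
$x\in X$.

Define $T\varepsilon(\alpha):=\Phi(\alpha)$ and extend linearly. By
(\ref{eq:sym}), $T$ is a densely defined symmetric operator.
Naimark's theorem states that every such operator has a
self-adjoint extension in a possibly larger Hilbert space
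\cite[Appendix I]{akhiezer-glazman}. Let $M$ be the compression of
the spectral measure of this extension to the original space. The
distribution $\bra\alpha M(d\omega)\ket\alpha$ has mean
$q_x(\alpha)$ and second moment
$e^{-|\alpha|^2}\|\Phi(\alpha)\|^2$. Integration over $\alpha$ and
(\ref{eq:second}) give $S_x[M]=\|f\|_x^2$ for $x\in X$. The means
converge absolutely by Lemma \ref{lem:lower}, and they equal $f$ by
(\ref{eq:first}).
\qed

\subsection{Proof of Theorem \ref{th:local}}\label{sec:a1}

By Lemmas \ref{lem:lower} and \ref{lem:real}, minimizing
$S_\theta[M]$ over the unbiased estimators is the same as
minimizing $\|f\|_\theta^2$ over the real entire extensions $f$ of
$g$ to $\R^{2n}$. In particular, a finite value requires $g$ to be
entire.

For entire $g$, the condition $f|_\Theta=g$ says that the tensors
$F_k:=D^kf(\theta)$ satisfy $P^{\otimes k}F_k=D^kg(\theta)$ for all
$k$. Under this constraint the positive definite form
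$F_k\cdot G_kF_k/k!$ has a unique minimizer, characterized by
\begin{equation}\label{eq:opt}
	G_kF_k\in\Sym^k\Theta.
\end{equation}
The minimizer is $F_k=k!\,G_k^{-1}(J^S_{(k)})^{-1}D^kg(\theta)$,
and for $k\ge1$ the minimum is the $k$-th term of
$\beta^S(\theta)$. Therefore
$\|f\|_\theta^2\ge g(\theta)^2+\beta^S(\theta)$. If the right side
is finite, the minimizers satisfy
$|F_k|^2=O(k!\,(1-\lambda)^{-k})$ by (\ref{eq:G}). They are then
the derivatives at $\theta$ of a real entire function, which
extends $g$ and gives equality. This proves the first two
assertions.

Since $D^kg$ is real, $\beta^R=\beta^L$. The $k$-th term of
$\beta^R(\theta)$ is the minimum of
$\bar F_k\cdot B^{\otimes k}F_k/k!$ over the \emph{complex}
symmetric tensors with the same constraint. Its unique minimizer is
characterized by $B^{\otimes k}F_k\in\Sym^k\Theta_\C$. On real
tensors the two forms agree. So $\beta^R\le\beta^S$, with equality
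exactly when all the complex minimizers are real.

A real minimizer lies in
\[
	(B^{-1}\Theta_\C)^{\otimes k}\cap
	(\bar B^{-1}\Theta_\C)^{\otimes k}
	=\big((\Theta_*)_\C\big)^{\otimes k},
\]
and then $D^kg(\theta)=F_k\in\Sym^k\Theta_*$. Conversely, if
$D^kg(\theta)\in\Sym^k\Theta_*$, this real tensor is itself the
minimizer. As $g$ is entire, this holds for all $k$ if and only if
$g=g\circ P_*$.
\qed

\subsection{Proof of Theorem \ref{th:main}}\label{sec:a2}

We first turn (\ref{eq:opt}) into a functional equation. Put
\[
	C:=B^{-1}\bar B,\qquad
	K:=C-C^{-1}=-4iA(I+A^2)^{-1}=2(B^{-1}-\bar B^{-1}).
\]
The matrix $C$ is Hermitian and positive definite, with
$C^T=\bar C=C^{-1}$. The matrix $K$ is invertible and commutes with
$C$, and $K^T=\bar K=-K$.

For an entire function $u$ let $u^*(z):=\overline{u(\bar z)}$, and
let $\partial_v$ be the derivative along $v\in\C^{2n}$. Then
$(\partial_vu)^*=\partial_{\bar v}u^*$. Put
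$\cN:=(\Theta^\perp)_\C$. To a real entire function $f$ we
associate
\[
	h:=f\circ B,\qquad\mbox{so that}\qquad
	h^*=f\circ\bar B=h\circ C.
\]

\begin{lemma}\label{lem:eq}
For $\theta\in\Theta$, the tensors $F_k=D^kf(\theta)$ satisfy
{\rm(\ref{eq:opt})} for all $k$ if and only if
\begin{equation}\label{eq:fe}
	(\partial_\nu h)(z+K\theta/2)=-(\partial_\nu h^*)(z)
	\qquad(\nu\in\cN,\ z\in\C^{2n}).
\end{equation}
If $M$ is locally optimum at $\theta$, then $f(y):=E_y[M]$
satisfies {\rm(\ref{eq:fe})}.
\end{lemma}

\pf
The $k$-th derivative at $z=0$ of
\begin{equation}\label{eq:psi}
	\Psi_\theta(z):=\tfrac12\big(f(\theta+Bz)+f(\theta+\bar Bz)\big)
\end{equation}
is $G_kD^kf(\theta)$. So (\ref{eq:opt}) holds for all $k$ if and
only if $\partial_\nu\Psi_\theta=0$ for all $\nu\in\cN$. We have
$2\Psi_\theta(z)=h(z+B^{-1}\theta)+h^*(z+\bar B^{-1}\theta)$, and a
translation of $z$ gives (\ref{eq:fe}).

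If $M$ is locally optimum, Lemma \ref{lem:lower} and Theorem
\ref{th:local} give
$\|f\|_\theta^2\le g(\theta)^2+\beta^S(\theta)<\infty$. Hence each
$D^kf(\theta)$ is the minimizer characterized by (\ref{eq:opt}).
\qed

The next lemma is the main step. It shows that there are no
solutions of degree three or more apart from the functions of
$P_*x$.

\begin{lemma}\label{lem:rigid}
Let $f$ be a real homogeneous polynomial of degree $k\ge3$. Suppose
that $h=f\circ B$ satisfies
\begin{equation}\label{eq:system}
	\partial_\nu h=-\partial_\nu h^*,\qquad
	\partial_{K\eta}\partial_\nu h=0
	\qquad(\nu\in\cN,\ \eta\in\Theta).
\end{equation}
Then $f=f\circ P_*$.
\end{lemma}

\pf
Write $u_v:=\partial_vh$ for $v\in\C^{2n}$, so that
$\partial_vu_w=\partial_wu_v$. Since $h^*=h\circ C$, the first
equation of (\ref{eq:system}) gives
\begin{equation}\label{eq:rules}
	u_{C\nu}=-u_\nu\circ C^{-1},\qquad
	u_\nu^*=-u_{\bar\nu}\qquad(\nu\in\cN).
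\end{equation}
For a polynomial $u$, let $\cG(u)$ be the complex span of the
vectors $K\nabla u(z)$, $z\in\C^{2n}$. It is zero only if $u$ is
constant. The properties of $C$ and $K$ give
\begin{gather}
	\cG(\partial_vu)\subset\cG(u),\qquad
	\cG(u\circ C^{-1})=C\,\cG(u),\qquad
	\cG(u^*)=\overline{\cG(u)},
	\label{eq:span}\\
	\partial_{Kv}u=0\iff v\cdot\cG(u)=\{0\}.
	\label{eq:perp}
\end{gather}
Put $\cU:=\sum_{\nu\in\cN}\cG(u_\nu)$. By (\ref{eq:perp}) and the
second equation of (\ref{eq:system}), $\cU\subset\cN$. By
(\ref{eq:rules}) and (\ref{eq:span}), $\overline{\cU}=\cU$. We show
in four steps that $\cU=\{0\}$.

\medskip\noindent
{\it Step 1. If $\nu\in\cU$ and $u_\nu=0$, then $\nu=0$.}

By (\ref{eq:rules}), $u_{C\nu}=u_{C\bar\nu}=0$. Hence
$\partial_{C\nu}u_\mu=0$ and $\partial_{C\bar\nu}u_\mu=0$ for all
$\mu\in\cN$. Applying $*$ to the first identity gives
$\partial_{C^{-1}\bar\nu}u_\mu=0$ for all $\mu\in\cN$. Thus
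$\partial_{K\bar\nu}u_\mu=0$, and $\bar\nu\cdot\cU=\{0\}$ by
(\ref{eq:perp}). In particular $\bar\nu\cdot\nu=0$.

\medskip\noindent
{\it Step 2. The spaces
$\cU_r:=\{\nu\mid\nu,C\nu,\dots,C^r\nu\in\cU\}$ vanish for large
$r$.}

They decrease, and their intersection is invariant under $C$. If it
is nonzero, it contains a vector $\nu\ne0$ with $C\nu=c\nu$ and
$c>0$. Then (\ref{eq:rules}) gives $u_\nu\circ C^{-1}=-cu_\nu$. In
coordinates that diagonalize $C$, composition with $C^{-1}$
multiplies each monomial by a positive number. So $u_\nu=0$,
contrary to Step 1.

\medskip
Suppose now that $\cU\ne\{0\}$, and fix $r\ge0$ with
$\cU_r\ne\{0\}$ and $\cU_{r+1}=\{0\}$. Then
$\cU_r\cap C\cU_r=C\cU_{r+1}=\{0\}$.

\medskip\noindent
{\it Step 3. $\partial_{C\mu}u_\nu=0$ for all $\mu,\nu\in\cU_r$.}

For $\nu\in\cU_r$, iteration of (\ref{eq:rules}) gives
\begin{equation}\label{eq:iter}
	u_{C^j\nu}=(-1)^ju_\nu\circ C^{-j}\qquad(0\le j\le r+1).
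\end{equation}
So $C^j\cG(u_\nu)=\cG(u_{C^j\nu})\subset\cU$ for $0\le j\le r$,
which means that $\cG(u_\nu)\subset\cU_r$. Likewise
$\cG(u_{C\mu})=C\,\cG(u_\mu)\subset C\cU_r$. The polynomial
$w:=\partial_{C\mu}u_\nu=\partial_\nu u_{C\mu}$ therefore satisfies
$\cG(w)\subset\cU_r\cap C\cU_r=\{0\}$. It is constant and
homogeneous of degree $k-2\ge1$, so it vanishes.

\medskip\noindent
{\it Step 4. A contradiction.}

Put $\sigma\nu:=C^{-r}\bar\nu$. Since
$C^j\sigma\nu=\overline{C^{r-j}\nu}$, the map $\sigma$ sends
$\cU_r$ into itself, and $\overline{\sigma\nu}=C^r\nu$. Let
$\mu,\nu\in\cU_r$. Step 3 gives
$\partial_{C\sigma\mu}u_{\sigma\nu}=0$. Applying $*$ and using
(\ref{eq:rules}) and (\ref{eq:iter}), we obtain
\[
	0=\partial_{C^{r-1}\mu}(u_\nu\circ C^{-r})
	=(\partial_{C^{-1}\mu}u_\nu)\circ C^{-r}.
\]
Together with Step 3 this gives $\partial_{K\mu}u_\nu=0$. Hence
$\mu\cdot v=0$ for all $\mu\in\cU_r$ and $v\in\cG(u_\nu)$. Since
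$v\in\cU_r$, we may choose $\mu=\sigma v$, and then
\[
	0=\sigma v\cdot v=\bar v\cdot C^rv.
\]
As $C$ is positive definite, $v=0$. So $u_\nu$ is constant, and it
is zero by homogeneity. Step 1 gives $\nu=0$, contrary to
$\cU_r\ne\{0\}$.

\medskip
We have proved that $\cU=\{0\}$. For every $\nu\in\cN$ it follows
that $u_\nu=0$, and then $u_{C\nu}=0$ by (\ref{eq:rules}). In terms
of $f$, this says that $\partial_{B\nu}f=\partial_{\bar B\nu}f=0$.
So $f$ is constant along
$\Theta^\perp+A\Theta^\perp=\Theta_*^\perp$.
\qed

We also need the solutions of low degree. Let
$f(x)=e\cdot x+x\cdot Fx$, with $e\in\R^{2n}$ and $F$ real
symmetric. Then (\ref{eq:psi}) becomes
\[
	\Psi_\theta(z)=f(\theta)+(e+2F\theta)\cdot z+z\cdot(F+AFA)z.
\]
Hence, for such $f$,
\begin{equation}\label{eq:low}
	\mbox{(\ref{eq:fe}) holds for all $\theta\in\Theta$}
	\iff e\in\Theta\mbox{ and }F\in\cF.
\end{equation}

\subsubsection*{(i) implies (ii)}
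Take the set to be $\Theta$.

\subsubsection*{(ii) implies (iii)}
Let $M$ be the estimator in (ii), and let $f(y):=E_y[M]$. By Lemma
\ref{lem:eq}, equation (\ref{eq:fe}) holds at every point of the
given set. Its right side does not depend on $\theta$. The vectors
$\eta\in\Theta$ for which $K\eta/2$ is a period of
$\partial_\nu h$ form a closed subgroup. This subgroup contains the
differences of the given points, so it is $\Theta$. Both equations
of (\ref{eq:system}) follow.

Conversely, (\ref{eq:system}) implies (\ref{eq:fe}) for all
$\theta\in\Theta$. Expand $f=\sum_kf_k$ into real homogeneous
polynomials. Each $f_k$ satisfies (\ref{eq:system}) separately. By
(\ref{eq:low}), $f_1(x)=e\cdot x$ with $e\in\Theta$ and
$f_2(x)=x\cdot Fx$ with $F\in\cF$. By Lemma \ref{lem:rigid},
$f-f_1-f_2$ is a function of $P_*x$. Restriction to $\Theta$ gives
(\ref{eq:main}).

\subsubsection*{(iii) implies (i)}
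By Theorem \ref{th:local}, $g$ is entire. Restricting
(\ref{eq:main}) to $\Theta_*$ shows that $\phi$ is entire too. So
\[
	f(x):=\phi(P_*x)+e\cdot x+x\cdot Fx
\]
is a real entire extension of $g$. For $\nu\in\cN$ we have
$P_*B\nu=P_*\bar B\nu=0$, so the first term contributes nothing to
$\partial_\nu\Psi_\theta$. With (\ref{eq:low}), this shows that $f$
satisfies (\ref{eq:opt}) for all $k$ and all $\theta\in\Theta$.
Thus $\|f\|_\theta^2=g(\theta)^2+\beta^S(\theta)$, which is finite
because $g$ is estimable. The POVM of Lemma \ref{lem:real} is
unbiased and has variance $\beta^S(\theta)$ at every
$\theta\in\Theta$. By Theorem \ref{th:local} it is uniformly
optimum.
\qed

\section{Proofs of Theorems \ref{th:one} and \ref{th:equal}}

\subsection{Proof of Theorem \ref{th:one}}\label{sec:b1}

\subsubsection*{Optimality at two points}

After a unitary displacement we may assume that the two points are
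$0$ and $\tau\in\Theta\setminus\{0\}$. Let $f$ be the mean function
of the estimator on $\R^2$, and put $h=f\circ B$ and
$u_v=\partial_vh$ as before.

Since $A^2=-\lambda^2I$ and $A\tau\perp\tau$, the vector
$w:=K\tau/2$ spans $\cN$. Equation (\ref{eq:fe}) at the two points
gives
\[
	u_w=-u_{Cw}\circ C,\qquad u_w(z+w)=u_w(z).
\]
Consequently $u_{Cw}$ has the period $Cw$. The vectors $w$ and $Cw$
form a basis of $\C^2$, because $Bw$ and $\bar Bw$ span the same
space as $w$ and $Aw$. The eigenvalues of $C$ are $(N+1)/N$ and
$N/(N+1)$, so
\[
	C^2=tC-I,\qquad t:=2+\frac1{N(N+1)}>2.
\]
In the basis $w,Cw$, the matrix $C$ acts as
$\Gamma(y_1,y_2):=(-y_2,\,y_1+ty_2)$. The function
$H(y_1,y_2):=h(y_1w+y_2Cw)$ satisfies
\begin{equation}\label{eq:H}
	\partial_1H=-(\partial_2H)\circ\Gamma .
\end{equation}
Moreover $\partial_1H$ has period $1$ in $y_1$, and $\partial_2H$
has period $1$ in $y_2$. So $U:=\partial_1\partial_2H$ has both
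periods. On $\R^2$ it has a Fourier series
\[
	U(y)=\sum_{l,m\in\mathbb Z}b(l,m)e^{2\pi i(ly_1+my_2)}
\]
with rapidly decreasing coefficients. Set $b=0$ on
$\R^2\setminus\mathbb Z^2$.

Applying $\partial_2(t\partial_1-\partial_2)$ to (\ref{eq:H}) gives
\[
	(t\partial_1-\partial_2)U
	=-\big((t\partial_2-\partial_1)U\big)\circ\Gamma.
\]
Composition with $\Gamma$ sends the frequency $(l,m)$ to
$(m,tm-l)$. An absolutely convergent trigonometric series with real
frequencies determines its coefficients. Hence, for real
$l,m,l'$,
\begin{equation}\label{eq:rec}
	l\,b(m,l')=-l'\,b(l,m)\qquad\mbox{whenever }l+l'=tm.
\end{equation}

Suppose that $U$ is not constant, and choose a frequency at which
$|b|$ is largest among the nonzero frequencies. There are two
cases.
\begin{itemize}
\item
The frequency is $(l,m)$ with $|m|\ge|l|$. Then $l':=tm-l$
satisfies $|l'|>|l|$, whereas (\ref{eq:rec}) and maximality give
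$|l'|\,|b(l,m)|\le|l|\,|b(l,m)|$.
\item
The frequency is $(m,l')$ with $|m|>|l'|$. Then $l:=tm-l'$
satisfies $|l|>|l'|$, whereas (\ref{eq:rec}) and maximality give
$|l|\,|b(m,l')|\le|l'|\,|b(m,l')|$.
\end{itemize}
Both are impossible, so $U$ is a constant $b_0$ on $\R^2$, and
hence on $\C^2$.

It follows that $H=b_0y_1y_2+H_1(y_1)+H_2(y_2)$ with entire
functions $H_1$ and $H_2$. Now (\ref{eq:H}) reads
$H_1'(y_1)=-H_2'(y_1+ty_2)$, so both derivatives are constant. Thus
$H$, $f$ and $g$ are polynomials of degree at most two.
\qed

\subsubsection*{The formula (\ref{eq:jk})}

The matrix $B$ has orthonormal eigenvectors $v_\pm$ with
eigenvalues
\[
	1+\lambda=\frac{2(N+1)}{2N+1},\qquad
	1-\lambda=\frac{2N}{2N+1}.
\]
For $\bar B=2I-B$ the two eigenvalues are exchanged. On a tensor
product of $l$ factors $v_-$ and $k-l$ factors $v_+$, the operator
$G_k$ has the eigenvalue
\[
	\frac12\Big(\frac2{2N+1}\Big)^k
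	\big(N^l(N+1)^{k-l}+N^{k-l}(N+1)^l\big).
\]
The vector $v:=dx/d\theta=(2/\sqrt{2N+1},\,0)$ has squared overlap
$2/(2N+1)$ with each of $v_\pm$. Therefore
$k!\,v^{\otimes k}\cdot G_k^{-1}v^{\otimes k}$ equals the right
side of (\ref{eq:jk}), and Theorem \ref{th:local} gives the minimum
variance.
\qed

\subsubsection*{Several modes}

Let $v$ be a unit vector spanning $\Theta$. Since $Av$ is nonzero
and orthogonal to $v$, we have $\Theta_*=\{0\}$. By Theorem
\ref{th:main}, it remains to find $\cF$.

The matrix $F+AFA$ is symmetric, so the second condition of
(\ref{eq:F}) says that $F-AFA^T=\kappa vv^T$ for some
$\kappa\in\R$. As $\|A\|<1$, the unique solution is
\[
	F=\kappa\sum_{j\ge0}(A^jv)(A^jv)^T.
\]
Put $Q:=-A^2$, which is positive definite. Then
\[
	Fv=\kappa\,\psi(Q)v,\qquad
	\psi(s):=\sum_{j\ge0}(v\cdot Q^jv)s^j.
\]
The function $\psi$ is positive and strictly increasing on $[0,1]$.
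So for $\kappa\ne0$ the condition $Fv\in\R v$ holds if and only if
$v$ is an eigenvector of $Q$, and in that case $v\cdot Fv\ne0$.

On the $j$-th mode $Q$ is the scalar $(2N_j+1)^{-2}$. Hence $v$ is
an eigenvector exactly when $N_j$ is the same for all $j$ with
$c_j\ne0$. In this case $\cF$ supplies all multiples of $\theta^2$.
Otherwise $\cF=\{0\}$.
\qed

\subsection{Proof of Theorem \ref{th:equal}}\label{sec:b2}

Here $A=\lambda\Omega$, where $\Omega$ is multiplication by $-i$
and $\Omega^T=\Omega^{-1}=-\Omega$. Thus $\Theta_*=\Theta_c$. With
$F':=\Omega^TF\Omega$ we have $F+AFA=F-\lambda^2F'$. By Theorem
\ref{th:main}, it suffices to describe the forms
$\theta\cdot F\theta$ on $\Theta$, for $F\in\cF$, modulo functions
of $\theta_c$.

\subsubsection*{Every quadratic form on \boldmath$\Theta_r$ occurs}

Let $F_0$ be a real symmetric matrix with range in $\Theta_r$. Then
$F_0'$ has range in $\Omega\Theta_r\subset\Theta^\perp$, so it
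vanishes on $\Theta$. The matrix $F:=F_0+\lambda^2F_0'$ agrees with
$F_0$ on $\Theta$ and satisfies
$F-\lambda^2F'=(1-\lambda^4)F_0$. Hence $F\in\cF$.

\subsubsection*{No other form occurs}

Let $F\in\cF$. Being symmetric, $F$ commutes with $P$. On
$\Theta^\perp$ we have $F'=\lambda^{-2}F$, so the symmetric matrix
$F'$ also commutes with $P$. Equivalently, $F$ commutes with the
projection $P':=\Omega P\Omega^T$ onto $\Omega\Theta$. Therefore
$F$ preserves the mutually orthogonal spaces
\[
	\Theta_c=\Theta\cap\Omega\Theta,\qquad
	\Theta_r=\Theta\cap\Omega\Theta^\perp,\qquad
	\Omega\Theta_r=\Theta^\perp\cap\Omega\Theta.
\]
Let $Z$ be the orthogonal complement of their sum. It is invariant
under $F$, $P$, $P'$ and $\Omega$. We claim that $F$ vanishes on
$Z$.

Assume $Z\ne\{0\}$. Let $s$ be an eigenvalue of $F|_Z$ of largest
modulus, and let $Z_s\subset Z$ be its eigenspace. This space is
invariant under $P$ and $P'$. If $Z_s\cap\Theta^\perp=\{0\}$, then
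$Z_s\subset\Theta$, and invariance under $P'$ gives
$Z_s\subset\Theta_c\oplus\Theta_r$. This contradicts the definition
of $Z$. So there is a nonzero $\nu\in Z_s\cap\Theta^\perp$. From
$F'\nu=\lambda^{-2}s\nu$ we get
\[
	F\,\Omega\nu=\lambda^{-2}s\,\Omega\nu,\qquad\Omega\nu\in Z.
\]
Since $\lambda<1$, the maximality of $|s|$ forces $s=0$. This
proves the claim.

Finally, $\Theta=\Theta_c\oplus\Theta_r\oplus(\Theta\cap Z)$, and
so
\[
	\theta\cdot F\theta
	=\theta_c\cdot F\theta_c+\theta_r\cdot F\theta_r
	\qquad(\theta\in\Theta).
\]
\qed

\begin{thebibliography}{99}

\bibitem{akhiezer-glazman}
N. I. Akhiezer and I. M. Glazman,
{\it Theory of Linear Operators in Hilbert Space}, Vol.~II,
Ungar, 1963.

\bibitem{barankin}
E. W. Barankin,
Locally best unbiased estimates,
{\it Ann. Math. Statist.} {\bf 20} (1949) 477.

\bibitem{bhattacharyya}
A. Bhattacharyya,
On some analogues of the amount of information and their use in
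statistical estimation,
{\it Sankhy\=a} {\bf 8} (1946) 1.

\bibitem{blight-rao}
B. J. N. Blight and P. V. Rao,
The convergence of Bhattacharyya bounds,
{\it Biometrika} {\bf 61} (1974) 137.

\bibitem{cahill-glauber}
K. E. Cahill and R. J. Glauber,
Ordered expansions in boson amplitude operators,
{\it Phys. Rev.} {\bf 177} (1969) 1857.

\bibitem{gessner-smerzi}
M. Gessner and A. Smerzi,
Hierarchies of frequentist bounds for quantum metrology: from
Cram\'er-Rao to Barankin,
arXiv:2303.06108.

\bibitem{helstrom}
C. W. Helstrom,
{\it Quantum Detection and Estimation Theory},
Academic Press, 1976.

\bibitem{holevo}
A. S. Holevo,
{\it Probabilistic and Statistical Aspects of Quantum Theory},
North-Holland, 1982.

\bibitem{kagan-palamodov}
A. M. Kagan and V. P. Palamodov,
Incomplete exponential families and unbiased minimum variance
estimates.~I,
{\it Teor. Veroyatnost. i Primenen.} {\bf 12} (1967) 39.

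\bibitem{lehmann}
E. L. Lehmann and G. Casella,
{\it Theory of Point Estimation}, 2nd ed., Springer, 1998.

\bibitem{monras}
A. Monras,
Phase space formalism for quantum estimation of Gaussian states,
arXiv:1303.3682.

\bibitem{nagaoka-fujiwara}
H. Nagaoka and A. Fujiwara,
Autoparallelity of quantum statistical manifolds in light of
quantum estimation theory,
arXiv:2307.03431.

\bibitem{navarro}
J. Navarro, R. Ravell Rodr\'\i guez and M. Sanz,
Existence of unbiased resilient estimators in discrete quantum
systems,
arXiv:2402.15242.

\bibitem{parthasarathy}
K. R. Parthasarathy,
On the philosophy of Cram\'er-Rao-Bhattacharya inequalities in
quantum statistics,
arXiv:0907.2210.

\bibitem{reichert}
M. Reichert, J. Navarro, G. Adesso, M. Gessner and M. Sanz,
Quantum Barankin bounds beyond local unbiasedness: analytic results
for Gaussian states via a right-division framework,
arXiv:2609.10157.

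\bibitem{symmetric}
{\it Symmetric Barankin bounds in Gaussian quantum metrology},
preprint, arXiv:2612.27008.

\bibitem{tsuda}
Y. Tsuda,
Bhattacharyya inequality for quantum state estimation,
{\it J. Phys. A} {\bf 40} (2007) 793; arXiv:quant-ph/0611182.

\bibitem{williamson}
J. Williamson,
On the algebraic problem concerning the normal forms of linear
dynamical systems,
{\it Amer. J. Math.} {\bf 58} (1936) 141.

\bibitem{yuen-lax}
H. P. Yuen and M. Lax,
Multiple-parameter quantum estimation and measurement of
nonselfadjoint observables,
{\it IEEE Trans. Inform. Theory} {\bf 19} (1973) 740.

\end{thebibliography}

\end{document}
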